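# Deletion-Robust Submodular Maximization with a Waiting List

Claude

*Autonomous unpublished manuscript*

## Abstract

How much work must be done after the deletions arrive? Known robust core-sets for monotone submodular maximization are built for a given budget $k$ and a given number $d$ of deletions, and they solve a new optimization problem once the deleted set is revealed. We show that a waiting list can replace this second optimization. With $O(n\log n)$ oracle queries, we compute one random ordering of the $n$ elements with the following property. For **every** $k$ and **every** obliviously deleted set $D$, the first $k$ survivors give an expected approximation factor of $\frac1{12}\sqrt{k/(k+|D|)}$. The square root is optimal, both for orderings and for all methods that use polynomially many queries before the deletions and none afterwards. We also determine the cost of doing better. Up to logarithmic factors, a factor $\alpha\in[1/\sqrt k,\,0.49]$ that exceeds a large constant times $\sqrt{k/d}$ takes $\alpha^4d+\alpha^2\sqrt{kd}$ queries after the deletions.

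## 1. Introduction

Data summaries are often computed long before they are used. In the meantime, users withdraw their records and features are declared sensitive. The cheapest response is to rank the items in advance and, whenever an item disappears, let the next one move up. This takes no evaluation of the objective, and each deletion changes at most one item of the solution. For an additive objective it is also optimal. For a submodular objective, the value of a replacement depends on which other items have survived, and a single deletion can ruin the greedy ranking.

Kazemi et al. (2017) handle deletions in two stages. They first store a core-set of $O(k+d\log k/\delta^2)$ elements. After at most $d$ deletions, they extract a $(1/2-\delta)$-approximate solution from it with $\tilde O(k+d)$ queries, for fixed $\delta$. Their motivation is the cost of recomputation, yet their second stage is itself a recomputation on a smaller ground set. Their experiments also delete many more than $d$ elements, a regime that their guarantees do not cover.

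This raises two questions. How many queries does the second stage really need? And can one precomputed object serve every number of deletions? The answers turn out to be linked. Up to a constant factor, the best method without a second optimization is a ranking, and that ranking need not know $k$ or $d$.

**Our contributions:** For a monotone submodular objective and an adversary who does not see our random bits, we prove the following.

- **No queries after deletion.** ROBUST-RANKING computes an ordering whose first $k$ survivors have approximation factor $\frac1{12}\sqrt{k/(k+|D|)}$, for all $k$ and $D$. In particular, for $d=O(k)$, a constant factor needs only $k+d$ stored elements and no further access to the objective.
- **Few queries after deletion.** For $\alpha\ge\sqrt{k/d}$, ROBUST-REPAIR achieves a factor $\Omega(\alpha)$ with $\tilde O(\alpha^4d+\alpha^2\sqrt{kd}+\alpha^2d/k)$ queries. The last term is dominated when $\alpha\ge1/\sqrt k$, which always holds if $d\le k^2$.
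- **Lower bounds.** For $k\le d\le k^2$, no random ordering beats $O(\sqrt{k/d})$ and no deterministic ordering beats $O(k/d)$. Any method whose factor $\alpha$ exceeds a large constant times $\sqrt{k/d}$ needs $\tilde\Omega(\alpha^4d+\alpha^2\sqrt{kd})$ queries after deletion, provided $\alpha k$ is at least logarithmic. This holds even with unlimited storage and $2^{\Omega(\alpha k)}$ queries beforehand.

Thus, for a small constant target factor, the cost of the second stage jumps from zero to $\tilde\Theta(d)$ as $d/k$ crosses a constant window. Beyond that window, the second stage of Kazemi et al. is optimal up to logarithms. Table 1 places our algorithms beside earlier ones.

Table 1: Deletion-robust maximization under a cardinality constraint, for $d\ge k$ and fixed $\delta$. The third and fourth rows are direct combinations of known results.

| Method | Needs $k,d$ | Approx. | Stored elements | Queries after deletion |
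|---|---|---|---|---|
| Kazemi et al. (2017) | yes | $1/2-\delta$ | $O(d\log k)$ | $O(d\log^2k)$ |
| Zhang et al. (2022) | yes | $1/4-\delta$ | $O(d)$ | $O(d)$ |
| Their core-set, then $k$ random survivors | yes | $\Omega(k/d)$ | $O(d)$ | $0$ |
| Their core-set, then Kuhnle (2021) | yes | $\Omega(\alpha)$ | $O(d)$ | $O(\alpha d)$ |
| ROBUST-RANKING (ours) | no | $\Omega(\sqrt{k/d})$ | first $k+d$ | $0$ |
| ROBUST-REPAIR (ours), $\alpha\ge 1/\sqrt k$ | yes | $\Omega(\alpha)$ | $d+O(\alpha^2d)$ | $\tilde O(\alpha^4d+\alpha^2\sqrt{kd})$ |

## 2. Related Work

Orlin et al. (2016) and Bogunovic et al. (2017) choose $k$ elements and never replace the deleted ones. Their guarantees require $d=o(\sqrt k)$ and $d=o(k)$, respectively. Mirzasoleiman et al. (2017), Mitrović et al. (2017) and Kazemi et al. (2017) allow any prescribed $d$ by optimizing again over a stored summary. Later work raised the polynomial-time factor to $0.514$ with summaries of size $O(kd)$ (Feldman et al., 2020), treated matroids (Dütting et al., 2022), and reduced the size to $O(k+d)$ (Zhang et al., 2022). All of these two-stage methods query the objective after the deletions. So do dynamic algorithms (Lattanzi et al., 2020), including those that limit changes to the solution (Dütting et al., 2026). Fixing one order for all subsets of the input is familiar from universal algorithms for the traveling salesman problem (Jia et al., 2005). We know of no earlier such guarantee for submodular maximization.

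Without preprocessing, Kuhnle (2021) obtains a factor of about $1/(4c)$ with about $n/c$ queries. Peng and Rubinstein (2025) use communication complexity to show that a constant factor needs $\tilde\Omega(n)$ queries, even for additive functions. That bound does not apply directly here, because preprocessing learns an additive function completely.

We borrow several ideas. Descending thresholds appear in Badanidiyuru and Vondrák (2014), and Kazemi et al. (2017) combine them with random selection. Zhang et al. (2022) limit the damage of a deletion by sampling inversely to marginal gains. Our coin has the same form, but it only decides whether an element influences later choices; the element is listed either way. Our halving search resembles compressive binary search (Davenport and Arias-Castro, 2012), and the rule for keeping its winners comes from Kuhnle (2021). Our query lower bound hides a set in the manner of Svitkina and Fleischer (2011). Like Peng and Rubinstein, it then reduces from a communication problem.

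## 3. Problem Definition

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$ and $|V|=n$. A query returns the value of one set. We write $f(e)=f(\{e\})$ and $\Delta(e\mid A)=f(A\cup\{e\})-f(A)$. For weights $g$ on elements, $g(A)=\sum_{e\in A}g(e)$. We assume $k,d\le n$.

For a deleted set $D$, the elements of $V\setminus D$ are called *survivors*, and
$$S^*\in\arg\max_{S\subseteq V\setminus D,\ |S|\le k}f(S),\qquad \mathrm{OPT}=f(S^*).$$

**Definition 1** *A scheme has two randomized stages. The first makes at most $q_0$ queries and stores any information. The second receives this information and $D$, makes at most $q$ queries, and returns a set $S$ of at most $k$ survivors. The scheme has factor $\alpha$ if $\mathbb E[f(S)]\ge\alpha\,\mathrm{OPT}$ for every $f$ and every fixed $D$ with $|D|\le d$. A waiting list is a scheme that stores an ordering and returns its first $k$ survivors, or all survivors if there are fewer.*

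The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(k+d)$. A *$p$-sample* of a set contains each of its elements independently with probability $p$. We use the standard tail bound for a binomial or hypergeometric variable $X$:
$$\Pr[X\ge x]\le2^{-x}\qquad\text{whenever }x\ge6\,\mathbb E[X].\tag{1}$$

## 4. Robustness and Query Complexity

A waiting list can fail in two ways. Deleted elements may have made good survivors look redundant when the list was built. Alternatively, redundant survivors may fill all $k$ places before the good ones are reached. The following informal example shows how a single coin balances these risks.

**Example 1** *Consider coverage of $k$ points. There are $k$ small elements, each covering its own point, and $d\gg k$ giants, each covering everything. All giants will be deleted. Scan the elements in random order and list those with marginal gain at least $\tau\le1$. The first giant then blocks everything after it.*

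*Now let a listed element with gain $\Delta$ count toward later marginal gains only with probability $\tau/\Delta$. The scan passes about $k/\tau$ giants, so it lists about a $k/(\tau d)$ fraction of the small elements. On other instances, the same rule lists about $1/\tau$ duplicates of each small element, so that a place on the list is worth only $\tau$. The two losses agree at $\tau=\sqrt{k/d}$.*

### 4.1 Waiting List Algorithm

ROBUST-RANKING performs one such scan, called a *round*, for each threshold. Every round starts from an empty set $G_\tau$. The waiting list uses $\gamma=1$; smaller values are needed in Section 4.2.

---

**Algorithm 1:** ROBUST-RANKING$(\gamma)$

1. For each $\tau\in\{2^i:i\in\mathbb Z\}$, let $V_\tau=\{e:\tau\le f(e)\le8n\tau\}$.
2. For each $\tau$ with $V_\tau\ne\emptyset$, in decreasing order, set $G_\tau\leftarrow\emptyset$ and scan $V_\tau$ in a fresh uniformly random order. For each scanned element $e$:
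   - Set $g_\tau(e)\leftarrow\Delta(e\mid G_\tau)$.
   - If $g_\tau(e)\ge\tau$, *accept* $e$: append it to the list unless it is already there.
   - If $e$ was accepted, then with probability $\gamma\tau/g_\tau(e)$, *commit* it: add it to $G_\tau$.
3. Append all remaining elements and return the list.

---

**Theorem 1** *ROBUST-RANKING$(1)$ has the following properties:*

- *It makes $O(n\log n)$ queries and does not depend on $k$ or $d$.*
- *For every $k$ and every $D\subseteq V$, the set $S$ of the first $k$ survivors satisfies*
$$\mathbb E[f(S)]\ge\frac1{12}\sqrt{\frac{k}{k+|D|}}\ \mathrm{OPT}.$$

**Proof** Each element belongs to $O(\log n)$ sets $V_\tau$, which gives the first claim.

For later use, we analyze a more general setting. Fix $D$ with $|D|\le d$ and an integer $\ell$ with $k\le\ell\le k+d$. Run the algorithm with $\gamma=k/\ell$, and let $L$ be the set of the first $\ell$ survivors. Assume $\mathrm{OPT}>0$. Put $\beta=\sqrt{\ell/(k+d)}$, and let $\tau^*$ be the power of two for which
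$$k\tau^*=a\beta\,\mathrm{OPT}\qquad\text{with }a\in(1/4,1/2].$$
Every survivor has $f(e)\le\mathrm{OPT}<4k\tau^*/\beta\le8n\tau^*$. So every survivor with $f(e)\ge\tau^*$ belongs to $V_{\tau^*}$.

Call the run *open* as long as there have been fewer than $\ell$ acceptances of survivors and fewer than $k$ commitments of survivors. Both are counted over all rounds, with repetitions. An *open step* is the processing of one element that begins while the run is open. Every survivor accepted in an open step belongs to $L$.

Let $N_\tau$ be the number of survivors accepted in open steps of round $\tau$, and let $G'_\tau$ be the set of those that are committed. Define
$$\Lambda=\max_\tau g_\tau(G'_\tau),\qquad\lambda=\mathbb E[\Lambda].$$
We have $G'_\tau\subseteq L$ and $|G'_\tau|\le k$. By submodularity, $f(A)\ge g_\tau(A)$ for all $A\subseteq G_\tau$.

We first show that the list is unlikely to fill up early unless it collects value.

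**Lemma 1** *Let $P$ be the probability that the run is no longer open at the end of round $\tau^*$. Then $P\le\chi\lambda/(k\tau^*)$, where $\chi=2$ if $\ell=k$ and $\chi=4$ otherwise.*

**Proof** An acceptance counted by $N_\tau$ adds $g_\tau(e)$ to $g_\tau(G'_\tau)$ with conditional probability $\gamma\tau/g_\tau(e)$. Hence
$$\gamma\tau\,\mathbb E[N_\tau]=\mathbb E[g_\tau(G'_\tau)]\le\lambda.$$
Each committed element has gain at least $\tau$, so also $\tau\,\mathbb E[|G'_\tau|]\le\lambda$.

If the run closes by the end of round $\tau^*$, then $\sum_{\tau\ge\tau^*}N_\tau\ge\ell$ or $\sum_{\tau\ge\tau^*}|G'_\tau|\ge k$. We have $\sum_{\tau\ge\tau^*}1/\tau\le2/\tau^*$ and $\gamma\ell=k$. By Markov's inequality, each of the two events has probability at most $2\lambda/(k\tau^*)$. If $\ell=k$, the second event implies the first. ∎

Next we show that an open run collects a share of $S^*$. Generate the order of round $\tau^*$ by independent exponential arrival times of rate $1$. Let $Z_s$ be the set of elements of $S^*$ accepted in open steps of this round by time $s$. Put $Z=Z_\beta\subseteq L$ and $z=\mathbb E[f(Z)]$.

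**Lemma 2** $\displaystyle(1+\beta)z+\Big(\frac\chi a-\beta\Big)\lambda\ \ge\ \beta\Big(1-a\beta-\frac{ad}{2(k+d)}\Big)\mathrm{OPT}.$

**Proof** Write $G(s)$ for the set $G_{\tau^*}$ at time $s$, and $g$ for $g_{\tau^*}$. Let $H_s$ be the set of elements $e\in S^*$ that have not yet arrived and have $\Delta(e\mid G(s))\ge\tau^*$. Given the history, each of them arrives at rate $1$. Therefore
$$z=\int_0^\beta\mathbb E\Big[\mathbb 1_{\text{open at }s}\sum_{e\in H_s}\Delta(e\mid Z_s)\Big]\,\mathrm ds.\tag{2}$$

Suppose the run is open at time $s$. Every $e\in S^*\setminus(Z_s\cup H_s)$ has $\Delta(e\mid G(s))<\tau^*$. If $e$ has not arrived, this is the definition of $H_s$. If it has arrived, it was rejected against a subset of $G(s)$. Monotonicity and submodularity give
$$\mathrm{OPT}\le f(G(s))+f(Z_s)+k\tau^*+\sum_{e\in H_s}\Delta(e\mid Z_s).$$
Moreover, $f(G(s))=g(G(s))\le\Lambda+g(G(s)\cap D)$.

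A deleted element arrives by time $s$ with probability at most $s$. When it arrives, its expected contribution to $g(G(s))$ is at most $\gamma\tau^*$, however large its gain is. So $\mathbb E[g(G(s)\cap D)]\le\gamma\tau^*sd$. Substituting into (2),
$$z\ge\beta\big[(1-P)(\mathrm{OPT}-k\tau^*)-\lambda-z\big]-\tfrac12\gamma\tau^*\beta^2d.$$
By Lemma 1, $\beta P(\mathrm{OPT}-k\tau^*)\le\chi(1/a-\beta)\lambda$. Also, $\gamma\tau^*\beta^2d=a\beta\frac d{k+d}\mathrm{OPT}$. Rearranging and using $\chi\ge2$ proves the lemma. ∎

To finish, take $\ell=k$ and $d=|D|$. Then $S=L$, so both $z$ and $\lambda$ are at most $\mathbb E[f(S)]$. We have $d/(k+d)=1-\beta^2$ and $\beta+(1-\beta^2)/2\le1$. Lemma 2 with $\chi=2$ gives
$$\mathbb E[f(S)]\ge\frac{a(1-a)}{a+2}\,\beta\,\mathrm{OPT}\ge\frac\beta{12}\,\mathrm{OPT}.$$
The last step is equivalent to $(4a-1)(3a-2)\le0$. ∎

**Corollary 1** *Suppose a random set $A$ contains, for each $|D|\le d$, a set of at most $k$ survivors of expected value at least $\alpha_0\mathrm{OPT}$. Run ROBUST-RANKING$(1)$ on $A$ and keep the first $k+d$ entries. The result is a waiting list with factor $\frac{\alpha_0}{12}\sqrt{k/(k+d)}$.*

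This follows by conditioning on $A$ and applying Theorem 1. With the core-sets of Kazemi et al. (2017), it gives waiting lists in one streaming pass ($\alpha_0=1/2-\delta$) and in their distributed model ($\alpha_0=0.218-\delta$).

### 4.2 Algorithm with Few Queries

To reach a larger factor $\alpha$, we examine the first $\ell\approx\alpha^2d$ survivors. By Lemma 2, their value lies either in committed elements, whose gains are already recorded, or in the unknown set $Z$ of about $\alpha k$ elements. We may use all $k$ places to compete with this much smaller set, and this slack lets us search with far fewer than $\ell$ queries.

The search rests on a dichotomy. If typical elements have substantial gains, a random sample is already a good solution. Otherwise the values of random groups fluctuate very little, and one valuable element stands out in a large group. Repeated halving then finds it.

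---

**Algorithm 2:** TOURNAMENT$(W)$

1. Choose $p$ uniformly from $\{2^{-1},\dots,2^{-J}\}$, and let $T$ be a $p$-sample of $L$.
2. Repeat $J$ times: split $T$ into two parts by independent fair coins, and replace $T$ by the part $T'$ with the larger value $f(W\cup T')$.
3. If $T$ has exactly one element, return it as the *winner*.

---

Given $k\le d$ and $\sqrt{k/d}\le\alpha\le1$, set $\ell=\lceil\alpha^2(k+d)\rceil$ and $\beta=\sqrt{\ell/(k+d)}\in[\alpha,\sqrt2\alpha]$. The remaining parameters are
$$\kappa=\min\big\{k,\lceil6\beta k+\log_2(16/\beta)\rceil\big\},\qquad J=\lceil32\ln(4\ell)\rceil,\qquad p_0=\frac k{8(J+1)\ell},$$
$$Q=\Big\lceil\frac1{p_0}+\frac{256\kappa^2}{kp_0}+\frac{16\kappa}{\sqrt{p_0}}\Big\rceil,\qquad M=2^{16}JQ.$$
We have not optimized the constants. The first stage runs ROBUST-RANKING$(k/\ell)$. It stores the first $\ell+d$ entries of the list, together with the rounds in which they were committed and their gains in those rounds.

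---

**Algorithm 3:** ROBUST-REPAIR

1. Let $L$ be the set of the first $\ell$ survivors.
2. Choose $\tau$ and $S_1\subseteq G_\tau\cap L$ with $|S_1|\le k$ so as to maximize $g_\tau(S_1)$.
3. Draw a $p_0$-sample $R_0$ of $L$, and set $W\leftarrow R_0$.
4. For each *epoch* $j=1,\dots,J$:
   - Repeat $M$ times: run TOURNAMENT$(W)$. If there is a winner $e$ and $\Delta(e\mid W)>f(W)/(4k)$, add $e$ to $W$.
   - Add a fresh $p_0$-sample $R_j$ of $L$ to $W$.
5. Let $S_2$ be the last $k$ winners added, or all of them if there are fewer. Let $S_3=R_0\cup\dots\cup R_J$ if this set has at most $k$ elements, and $S_3=\emptyset$ otherwise.
6. Return the best of $S_1$, $S_2$ and $S_3$.

---

**Theorem 2** *For $k\le d$ and $\sqrt{k/d}\le\alpha\le1$, this scheme has the following properties:*

- *Its output $S$ satisfies $|S|\le k$ and $\mathbb E[f(S)]\ge\frac\alpha{448}\mathrm{OPT}$.*
- *The first stage makes $O(n\log n)$ queries and stores at most $d+4\alpha^2d$ elements.*
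- *The second stage makes $\tilde O(\alpha^4d+\alpha^2\sqrt{kd}+\alpha^2d/k)$ queries.*

**Proof** The storage bound follows from $\ell\le4\alpha^2d$. The number of queries in the second stage is
$$O(J^2M)=\tilde O\big(\ell/k+\kappa^2\ell/k^2+\kappa\sqrt{\ell/k}\big).$$
Since $\kappa=O(\alpha k+\log(k+d))$, this is the stated bound.

For the approximation, condition on $L$. Let $O\subseteq L$ be a best set of at most $\kappa$ elements, and let $F=f(O)$. We may assume $F>0$. Put $u=F/(8\kappa)$. For a state $W$ of the search, define
$$u_e=\min\{\Delta(e\mid W),u\},\qquad\Sigma(W)=\sum_{e\in L}u_e^2,\qquad\Phi(W)=\sum_{e\in O}\Delta(e\mid W).$$
Both $\Sigma$ and $\Phi$ are non-increasing as $W$ grows. Call $e$ *stable* at $W$ if a $p_0$-sample $R$ of $L$ satisfies
$$\Pr\big[\Delta(e\mid W\cup(R\setminus\{e\}))\ge u_e/2\big]\ge1/2.$$

**Lemma 3** *If $e$ is stable and $u_e\ge F/(8k)$, then $e$ wins TOURNAMENT$(W)$ with probability at least $u_e^2/(512J\bar\Sigma)$, where $\bar\Sigma=\max\{\Sigma(W),Qu^2\}$.*

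**Proof** Let $p^*=u_e^2/(64\bar\Sigma)$. Then $p^*\le1/(64Q)\le p_0$. In the other direction, $u_e\ge u/k$, $\Sigma\le\ell u^2$ and $Q\le2^{12}(J+1)\ell$. Hence
$$1/p^*\le2^{18}(J+1)\ell^3\le2^J.$$
So with probability $1/J$, the tournament chooses the rate $p\in(p^*/2,p^*]$. With further probability $p$, the initial set $T$ contains $e$. It suffices to show that $e$ then wins with probability at least $1/4$.

Put $v=u_e/2$. Call $x\ne e$ *large* if $\Delta(x\mid W)\ge v$, and *small* otherwise. Since $v\le u$,
$$p\cdot\#\{\text{large }x\}+p\sum_{x\text{ small}}\frac{\Delta(x\mid W)^2}{v^2}\le\frac{p\,\Sigma}{v^2}\le\frac1{16}.\tag{3}$$

Draw all coins in advance. Let $T_i$ be the set of small elements of the initial set $T$ whose first $i$ coins agree with those of $e$. Define
$$\xi_i=f(W\cup T_i)-f\big(W\cup(T_{i-1}\setminus T_i)\big).$$
Given $T_{i-1}$, this variable has mean zero by symmetry. Flipping the $i$-th coin of $x$ changes it by at most $2\Delta(x\mid W)$. The Efron–Stein inequality bounds its conditional variance by $\sum_{x\in T_{i-1}}\Delta(x\mid W)^2$. Thus
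$$\mathbb E[\xi_i^2]\le2^{1-i}p\sum_{x\text{ small}}\Delta(x\mid W)^2.$$

We exclude three events:

- The initial set contains a large element, or some $|\xi_i|\ge v$. By Chebyshev's inequality and (3), this has probability at most $1/8$.
- Another element shares all $J$ coins with $e$. This has probability at most $\ell2^{-J}\le1/8$.
- The initial set has $\Delta(e\mid W\cup(T\setminus\{e\}))<v$. Since $e$ is stable and $p\le p_0$, this has probability at most $1/2$.

Outside these events, the part containing $e$ beats the other part by at least $v+\xi_i>0$ at every split $i$, and $e$ ends alone. ∎

Let $\hat f=\min\{f,F\}$. This function is monotone and submodular; denote its marginal gains by $\hat\Delta$. We have $F\ge\hat f(R_0)\ge\sum_{e\in R_0}\hat\Delta(e\mid R_0\setminus\{e\})$. Taking expectations gives
$$F\ge p_0\,\mathbb E\Big[\sum_{e\in L}\hat\Delta(e\mid R_0)\Big].$$
With probability at least $7/8$, the sum in brackets is therefore at most $8F/p_0$. Condition on such an $R_0$.

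Call $W\supseteq R_0$ *unfinished* if $f(W)<F/2$. For unfinished $W$ we have $u_e\le\hat\Delta(e\mid W)\le\hat\Delta(e\mid R_0)$, so
$$\sum_{e\in L}u_e\le8F/p_0.\tag{4}$$
We also have $\Phi(W)\ge F-f(W)>F/2$. Some element of $O$ then has gain at least $u$, so $\Sigma(W)\ge u^2$.

Call $W$ *calm* if unstable elements contribute at most half of $\Sigma(W)$ and at most half of $\Phi(W)$.

**Lemma 4** *If $W$ is calm and unfinished, one tournament increases $\min\{f(W),2F\}$ by at least $F/(2^{14}JQ)$ in expectation.*

**Proof** A winner with gain at least $F/(8k)$ is added to $W$. It increases the stated quantity by at least the minimum of its gain and $F$.

Suppose first that $\Sigma\le Qu^2$. Elements of $O$ with gain below $u$ contribute at most $F/8\le\Phi/4$ to $\Phi$. So the stable elements of $O$ with $u_e=u$ have total gain at least $\Phi/4\ge F/8$. Each has gain at most $F$, and by Lemma 3 each wins with probability at least $1/(512JQ)$. The expected increase is at least $F/(2^{12}JQ)$.

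Suppose now that $\Sigma>Qu^2$. Let $v_0=F/(8\min\{k,Q\})$. The choice of $Q$ ensures $Q\min\{k,Q\}\ge256\kappa^2/p_0$. By (4), elements with $u_e<v_0$ contribute at most
$$\frac{8Fv_0}{p_0}=\frac{F^2}{p_0\min\{k,Q\}}\le\frac{Qu^2}4<\frac\Sigma4$$
to $\Sigma$. So stable elements with $u_e\ge v_0$ contribute at least $\Sigma/4$. By Lemma 3, one of them wins with probability at least $1/(2048J)$. The increase is then at least $v_0\ge F/(8Q)$. ∎

**Lemma 5** *Given only $L$, we have $\mathbb E[\max\{f(S_2),f(S_3)\}]\ge F/20$.*

**Proof** Keep the conditioning on $R_0$ for the moment. Define $\Pi(W)=\Sigma(W)\Phi(W)$ if $W$ is unfinished, and $\Pi(W)=0$ otherwise. This potential is non-increasing.

If $e$ is unstable, adding a fresh $p_0$-sample $R$ at least halves both $u_e$ and $\Delta(e\mid W)$, with probability at least $1/2$. Hence $\mathbb E[\Pi(W\cup R)]\le\frac78\Pi(W)$ whenever $W$ is not calm.

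By Lemma 4, the expected number of tournaments that an epoch plays from calm, unfinished states is at most $2^{15}JQ=M/2$. So with probability at least $1/2$, the epoch visits a state that is finished or not calm. The sample that ends the epoch is independent of this state. Consequently, each epoch multiplies the expected potential by at most $\frac12+\frac12\cdot\frac78=\frac{15}{16}$.

Initially $\Pi\le\ell u^2\cdot\kappa F$, while an unfinished state has $\Pi\ge u^2F/2$. The final state is therefore unfinished with probability at most $2\ell\kappa(15/16)^J\le1/8$.

Now remove the conditioning on $R_0$. The samples have expected total size at most $k/8$, so their union has more than $k$ elements with probability at most $1/8$. Altogether, with probability at least $5/8$, the final state has $f(W)\ge F/2$ and $S_3$ is the union of all samples.

In this event, $f(W)\le5f(S_2)+f(S_3)$. Indeed, if fewer than $k$ winners were added, then $W=S_2\cup S_3$. Otherwise, let $W'$ be the state just before the first element of $S_2$ was added. Each element of $S_2$ had gain above $f(W')/(4k)$, so $f(W')\le4f(S_2)$, and $W=W'\cup S_2\cup S_3$.

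The better of $S_2$ and $S_3$ thus has expected value at least $\frac58\cdot\frac F{12}\ge F/20$. ∎

It remains to combine the two stages. The size of $Z$ is dominated by a binomial variable of mean at most $\beta k$. By (1), $\Pr[|Z|>\kappa]\le\beta/16$. Hence $\mathbb E[F]\ge z-\beta\,\mathrm{OPT}/16$. Also $f(S_1)\ge\Lambda$.

Lemma 2 implies $2z+16\lambda\ge\beta\,\mathrm{OPT}/4$. Therefore
$$28\,\mathbb E[f(S)]\ge\mathbb E[F]+8\lambda\ge z+8\lambda-\frac\beta{16}\mathrm{OPT}\ge\frac\beta{16}\mathrm{OPT}.$$
Since $\beta\ge\alpha$, the theorem follows. ∎

## 5. Lower Bounds

We first consider waiting lists, with no limit on the computation used to build them. We then consider arbitrary schemes. For those, some limit on the first stage is necessary, since it could otherwise store an optimal solution for every $D$.

### 5.1 Waiting Lists

**Theorem 3** *For $k\le d\le k^2$, there is a coverage function on which:*

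- *every deterministic waiting list has factor at most $4k/d$;*
- *every randomized waiting list has factor at most $17\sqrt{k/d}$.*

**Proof** Take $k$ classes of $N=\lfloor d/k\rfloor$ elements each, so that $d/(2k)\le N\le k$. Let $f(S)$ be the number of classes that $S$ meets. The adversary leaves some classes intact and keeps exactly one element of every other class. Thus $|D|\le d$ and $\mathrm{OPT}=k$.

For a deterministic list, sort the classes by the position of their last element. Leave the first $\lceil k/N\rceil$ classes intact, and keep only the last element of each other class. The first $k$ survivors all come from intact classes. Their value is at most $\lceil k/N\rceil\le4k^2/d$.

For randomized lists, it suffices to give one distribution of $D$ that defeats every fixed order. Leave each class intact independently with probability $p=1/\sqrt N$, and keep a uniformly random element of each other class. Let $X$ be the position of the $k$-th element that lies in an intact class, or $kN$ if there is none.

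Among the first $x\le kN$ positions, the number of elements in intact classes has mean $px$. It is a sum of independent variables in $[0,N]$. For $x\ge2k/p$, the Chernoff bound gives $\Pr[X>x]\le\exp(-px/(8N))$. Hence
$$\mathbb E[X]\le2k/p+1+8N/p\le11k/p.$$

The first $k$ survivors lie in the first $X$ positions. Given the intact classes, each other element survives with probability $1/N$. So the expected value is at most
$$pk+\mathbb E[X]/N\le12k/\sqrt N\le17k\sqrt{k/d}.\qquad∎$$

### 5.2 Arbitrary Schemes

We use the following theorem of Gronemeier (2009) and Jayram (2009). Suppose $B\ge2$ players each hold a subset of $[N]$ and communicate on a shared blackboard. They are promised that their sets are either pairwise disjoint, or have exactly one element common to all and are otherwise pairwise disjoint. Then deciding which case holds, with error at most $1/4$, requires $\Omega(N/B)$ bits. Public coins can be replaced by private ones at a cost of $O(\log(NB))$ bits and an arbitrarily small constant increase in the error (Newman, 1991).

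**Theorem 4** *There is a constant $C$ for which the following holds. Suppose a scheme has factor $\alpha$ on ground sets of size at most $2d$, and $\alpha k\ge16\log_2(q_0+d)$.*

- *If $d\ge100k/\alpha^2$, then $q\ge1$.*
- *If $d\ge Ck/\alpha^2$, then $\displaystyle q=\Omega\Big(\frac{\alpha^4d+\alpha^2\sqrt{kd}}{\log^2d}\Big)$.*

**Proof** Assume $d\ge100k/\alpha^2$. Let $m=\lfloor\alpha d/24\rfloor$, so that $m>3k/\alpha$. Let $n=d+m$ and $b=\alpha k/4$. For a set $U\subseteq V$ of size $m$ and weights $w:U\to[0,1]$, define
$$f(S)=\min\Big\{k,\ |S\setminus U|+\min\{|S\cap U|,\ b+w(S\cap U)\}\Big\}.$$
The inner minimum equals $w(S\cap U)+\min\{(1-w)(S\cap U),\,b\}$, so $f$ is monotone and submodular. The adversary deletes $D=V\setminus U$. If $k$ of the weights equal $1$, then $\mathrm{OPT}=k$.

We first show that preprocessing is of no use on this instance. A *sum query* to a vector $w$ returns $w(A)$ for a chosen set $A$ of coordinates.

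**Lemma 6** *There is a randomized algorithm $\mathcal A$ that makes at most $q$ sum queries to $w\in[0,1]^m$ and returns a set $S$ of at most $k$ coordinates. If $k$ weights equal $1$, then $\mathbb E[w(S)]\ge\alpha k/2$. The algorithm is symmetric: permuting $w$ permutes the output distribution accordingly.*

**Proof** The algorithm maps the coordinates into $V$ by a uniformly random injection, whose image is $U$. This gives the symmetry. It runs the first stage on $f_0(S)=\min\{k,|S|\}$. It then runs the second stage on $f$, answering each query with one sum query. If the second stage exceeds $q$ queries or produces no feasible set, $\mathcal A$ returns $\emptyset$.

Fix the coins of the first stage. For each set $A$ that it queries under $f_0$, fix a subset $A'$ of size $\min\{k,|A|\}$. If $|A'\cap U|\le b$, then
$$f_0(A)\ge f(A)\ge f(A')=|A'|=f_0(A).$$
The mean of $|A'\cap U|$ is at most $km/d\le b/6$. By (1), the simulation differs from a true run on $f$ with probability at most $q_02^{-b}\le d^{-3}\le\alpha/4$.

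Since $f\le k$, it follows that $\mathbb E[f(S)]\ge3\alpha k/4$. Finally, $f(S)\le b+w(S)$ for $S\subseteq U$. ∎

If $q=0$, symmetry implies that each coordinate is returned with probability at most $k/m$. For a vector with $k$ ones and all other weights zero, we get $\mathbb E[w(S)]\le k^2/m<\alpha k/2$. This contradiction proves the first claim.

For the second claim, fix an integer $B$ with $2\le B\le\lceil4/\alpha\rceil$, and let $N=\lfloor\alpha Bm/96\rfloor$. For large $C$ we have $N\ge\alpha Bm/192$. Call $w$ *planted* if it has exactly $k$ weights equal to $1$, between $N$ and $2N$ *light* weights equal to $1/B$, and zeros elsewhere. Since $\alpha B\le5$, a planted vector has at least $m/2$ zeros.

**Lemma 7** *Suppose that $B=\lceil4/\alpha\rceil$ or that $q\log_2d\le\alpha Bk/16$. On a planted vector, $\mathcal A$ returns each coordinate of weight $1$ with probability at least $\alpha/4$, and each other coordinate with probability at most $\alpha/16$.*

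**Proof** Let $Y$ be the number of light coordinates returned, and let $y=\alpha Bk/8$. We claim that $\mathbb E[Y]\le2y$. If $B=\lceil4/\alpha\rceil$, this follows from $Y\le k\le2y$.

Otherwise, permute $w$ uniformly at random. By symmetry, this does not change the distribution of $Y$. A sum query has at most $Bm+1\le d$ possible answers. So for fixed coins, $\mathcal A$ has at most $d^q\le2^{y/2}$ possible outputs. The number of light coordinates in any one of them is hypergeometric, with mean at most $2Nk/m\le y/6$. By (1) and a union bound, $\Pr[Y\ge y]\le2^{-y/2}\le d^{-2}$. Hence $\mathbb E[Y]\le y+k/d^2\le2y$.

By Lemma 6, the expected number of returned coordinates of weight $1$ is at least $\alpha k/2-2y/B=\alpha k/4$. Coordinates of equal weight are returned with equal probability. This probability is therefore at least $\alpha/4$ for weight $1$, at most $2y/N\le48k/m$ for light coordinates, and at most $2k/m$ for zeros. For large $C$, the last two are at most $\alpha/16$. ∎

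Under the hypothesis of Lemma 7, the $B$ players can solve their problem as follows. Each $i\in[N]$ receives weight $1/B$ for every player who holds it. The players add $k-1$ public coordinates of weight $1$, then $N$ public coordinates of weight $1/B$, and then zeros up to length $m$. If their sets have a common element, this vector is planted.

The players can answer a sum query with $O(B\log d)$ bits, by each announcing one count. They run $\mathcal A$ independently $O(\alpha^{-1}\log d)$ times with public coins. If there is a common element, then by Lemma 7 and the Chernoff bound it is the most frequently returned coordinate of $[N]$ with probability at least $9/10$. With $B$ more bits, they check whether everyone holds that coordinate. This check never succeeds when the sets are disjoint.

Since $q\ge1$, the total communication, including the removal of public coins, is $O(\alpha^{-1}qB\log^2d)$. It must be $\Omega(N/B)=\Omega(\alpha^2d)$. Thus
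$$q=\Omega\Big(\frac{\alpha^3d}{B\log^2d}\Big).\tag{5}$$

Taking $B=\lceil4/\alpha\rceil$ gives $q=\Omega(\alpha^4d/\log^2d)$. This suffices if $\alpha^4d\ge\alpha^2\sqrt{kd}$.

Otherwise $\alpha\sqrt{d/k}<1/\alpha$, and we may take $B=\lceil\alpha\sqrt{d/k}\,\rceil$. Either $q>\alpha Bk/(16\log_2d)$, or Lemma 7 applies and (5) holds. Both alternatives give $q=\Omega(\alpha^2\sqrt{kd}/\log^2d)$. ∎

**Corollary 2** *Let $\log^3d\le k\le d$, with $d$ sufficiently large. Among schemes whose first stage makes polynomially many queries, the number of queries needed after deletion for factor $\alpha$ is*
$$\begin{cases}0&\text{if }\ \alpha\le\frac1{12}\sqrt{k/(k+d)},\\[4pt]\tilde\Theta\big(\alpha^4d+\alpha^2\sqrt{kd}\big)&\text{if }\ \max\{\sqrt{Ck/d},\ 1/\sqrt k\}\le\alpha\le0.49.\end{cases}$$

The first line is Theorem 1. In the second line, $\alpha k\ge\sqrt k\ge\log^{3/2}d$, so Theorem 4 gives the lower bound. For $\alpha\le1/448$, the upper bound is Theorem 2 applied to $448\alpha$. For larger $\alpha$, the claimed bound is $\tilde O(d)$. This is achieved by Theorem 1 of Kazemi et al. (2017), whose second stage has factor $1/2-\delta$ and makes $O((k+d\log k/\delta^2)\log k/\delta)$ queries.

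## 6. Conclusion

We studied how much of deletion-robust submodular maximization can be done before the deletions are known. One random ordering, computed with nearly linearly many queries, serves all budgets and all deleted sets. Its factor $\Theta(\sqrt{k/(k+d)})$ matches our lower bound for schemes that make no queries afterwards. Above that level, we determined the required number of queries up to logarithmic factors.

Two gaps remain. We do not know the best constant in front of the square root. For $\alpha<1/\sqrt k$, Theorem 2 also has a term $\alpha^2d/k$ that our lower bound does not match.
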